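# Forward Super-Resolution Revisited: A Short Proof That SGDA Learns Hierarchical Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li showed that a GAN, trained by stochastic gradient descent ascent (SGDA) after a rough SVD warm start, learns every sparse hierarchical distribution with the *forward super-resolution* structure in polynomial time. We give a short, self-contained proof with the same assumptions, generator, discriminator networks and training schedule. One exact differentiation formula replaces their long perturbation analysis of Gaussian moments. The output layer becomes a linear recursion, and one inequality handles both players in the higher layers. We also show that the failure probability in the theorem must be read as smaller than any *prescribed* inverse polynomial: under the stronger reading, no algorithm can succeed.

# 1 Introduction

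When does gradient descent ascent on a GAN objective learn the target distribution? Reaching a stationary point is not enough, and positive answers are known only for structured targets.

- Some works treat *one-layer* generators, either by SGDA [7, 8] or by estimating norms and angles directly [12].
- Some treat two-layer generators with polynomial activations by matching moments [9].
- Without further structure, there are computational lower bounds even for shallow ReLU generators [4].

Allen-Zhu and Li [1] reach *any constant depth*. They assume that every hidden layer is sparse and produces a visible image at its own resolution. Their proof is long, mainly because a discriminator reads hidden neurons through an inaccurate dictionary, so each reading depends on all the neurons of a patch. We know of no other proof.

## 1.1 Where the Proof Gets Shorter

We retain the alternation between hidden and output layers from [1], but use none of its lemmas.

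- **Correlations.** A reading is a sum of functions of single Gaussian coordinates, so its Hessian is diagonal. A difference of correlation matrices has zero diagonal. In Price's formula [10, 11] the troublesome terms therefore vanish, and one integration by parts bounds the rest. This replaces the Taylor expansions and conditional-density estimates in Sections F.4 and F.6 of [1].
- **Marginals.** One $2\times2$ determinant rules out spurious stationary points.
- **Output layer.** With quadratic weight decay, the error follows a contracting linear recursion.
- **Higher layers.** Each player fits one leaky neuron, and the same two-line inequality serves both.

Several ingredients are borrowed. Our warm-start analysis condenses the one in [1]; thresholded dictionary updates after a spectral start appear in [2]. The direction of negative curvature is the one used in [1], in the tradition of [3, 8]. The coupling argument for leaving saddles is due to Jin et al. [6]. The one-neuron inequality is a differential form of Claims G.5 and G.7 of [1], and an instance of proxy convexity [5].

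The printed algorithm and statement need some adjustments. Remarks 2.3 and 3.1 list them.

# 2 Problem Setup

As in [1], $d$ is sufficiently large. A *polynomial* is a quantity $(d/\varepsilon)^{O(1)}$, and $\mathsf{poly}(d)$ means $d^{O(1)}$. A quantity is *negligible* if it is $(d/\varepsilon)^{-\omega(1)}$, and "w.h.p." means except with negligible probability.

The accuracy ranges over $\varepsilon\in[d^{-\omega(1)},1/2]$. This exponent is understood to grow slowly enough that $\log(1/\varepsilon)\le\log^2d$ and that the bound $d^{-\omega(1)}$ in Claim E.2 is negligible. Claim F.5 of [1] uses the same convention.

## 2.1 The Target Distribution

For $z\sim\mathcal N(0,\mathbf I_{m_0})$, a sample $G^\star(z)$ consists of the patches $X^\star_{\ell,j}=\mathbf W^\star_{\ell,j}S^\star_{\ell,j}\in\mathbb R^d$, for $\ell\in[L]$ and $j\in[d_\ell]$. Each $\mathbf W^\star_{\ell,j}$ has $m_\ell$ orthonormal columns, and
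$$S^\star_{1,j}=\mathsf{ReLU}(\mathbf V^\star_{1,j}z-b^\star_{1,j}),\qquad S^\star_{\ell,j}=\mathsf{ReLU}\Big(\sum_{j'\in\mathcal P_{\ell,j}}\mathbf V^\star_{\ell,j,j'}S^\star_{\ell-1,j'}-b^\star_{\ell,j}\Big).$$
Here $L=O(1)$, $m_\ell$ and $d_\ell$ are $d^{\Theta(1)}$, and the weights are at most $\mathsf{poly}(d)$.

Fix $\kappa$ with $\log d\le\kappa\le d^{o(1)}$ that bounds every factor $\mathsf{poly}(k_\ell)$ in Assumptions 2.2 and B.1 of [1]. We use only the following part of those assumptions.

**Assumption 2.1.** *For every patch, with $S^\star=S^\star_{\ell,j}$ and $m=m_\ell$, and for distinct channels $p,q,r$:*

1. *$\Pr[S^\star_p>0]\le\kappa/m$ and $\mathbb ES^\star_p\ge1/(\kappa m)$, and w.h.p. $\|S^\star\|_0,\|S^\star\|_\infty\le\kappa$.*
2. *$\Pr[S^\star_p,S^\star_q>0]\le\kappa/m^2$ and $\Pr[S^\star_p,S^\star_q,S^\star_r>0]\le m^{-2.01}$.*
3. *$\Pr[S^\star_p\le t\mid S^\star_p>0]$ and $\Pr[S^\star_p\le t\mid S^\star_p,S^\star_q>0]$ are at most $\kappa t$ for all $t\ge0$.*
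4. *The matrix $\mu_{pq}=\mathbb E[\mathbb 1_{S^\star_p>0}S^\star_q]$ has least singular value at least $m^{-1.15}$.*

*Also, any two first-layer neurons are active together with probability at least $1/\mathsf{poly}(d)$.*

Item 1 forces the biases to be at most $\mathsf{poly}(d)$ as well. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\widetilde O$ hide factors $\kappa^{O(1)}$. Every integrand below is at most a polynomial times $(1+\|z\|)^{O(1)}$. By Cauchy–Schwarz, we may therefore discard events of negligible probability inside expectations.

## 2.2 Learner Network

The generator $G$ has the same architecture, with hidden vectors $S_{\ell,j}$ and input dimension $m_0'=\mathsf{poly}(d)\ge\max\{2d_1m_1,m_0\}$. Its activation is a smoothed leaky ReLU $\sigma$, with
$$\sigma(x)=\zeta x\ \ (x\le0),\qquad\sigma(x)=x\ \ (x\ge\zeta),\qquad\zeta\le\sigma'\le2 .$$
The discriminators also use a smoothed ReLU $\rho$. It vanishes for $x\le0$, and $\rho''$ is a probability density on $[0,\zeta]$. Both second derivatives are bounded and Lipschitz with constants $\zeta^{-O(1)}$. As in Remark G.11 of [1], each layer has its own inverse polynomial $\zeta=\zeta_\ell$.

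## 2.3 Theorem Statement

**Theorem 2.2** (Theorem 4.1 of [1])**.** *Fix any constant $C$. For every $\varepsilon\in[d^{-\omega(1)},1/2]$, the algorithm of Section 3 uses $\mathsf{poly}(d/\varepsilon)$ time and samples. W.h.p. its output $G$ admits a matrix $\mathbf U\in\mathbb R^{m_0\times m_0'}$ with $\mathbf U\mathbf U^\top=\mathbf I$ such that*
$$\Pr_z\big[\|G^\star(\mathbf Uz)-G(z)\|_2\le\varepsilon\big]\ge1-(d/\varepsilon)^{-C},\qquad\text{and}\qquad\mathcal W_2(G,G^\star)\le\varepsilon .$$

*Remark* 2.3. In [1] the exponent $C$ is written $\omega(1)$, while Lemma G.2 there supplies an arbitrarily large constant. Appendix A shows that the constant is the correct form. No algorithm with a fixed polynomial sample size makes this probability negligible for all admissible targets.

# 3 Learning Algorithm

Each round of SGDA draws a fresh batch of $N$ real and $N$ generated samples. The inner player takes polynomially many gradient steps on this batch. The outer player then takes one step of size $\eta$, with noise $\mathcal N(0,\sigma_\xi^2\mathbf I)$ added to its gradient. After $T$ rounds we keep the last iterate. These parameters are polynomials or inverse polynomials, chosen separately for each game and player.

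For a discriminator $D$, let $\mathsf{gap}(D)$ be its mean on real samples minus its mean on generated ones. Each game has a threshold $b$, and freezes a copy $\mathbf W^D$ of the current output matrices. The *reading* of channel $p$ in a patch $Y$ is $s_p=\langle w^D_p,Y\rangle$. We drop the indices $\ell,j$ when they are fixed. Throughout, $\Lambda$ is a sufficiently large power of $\kappa$.

## 3.1 Learn the Output Layer

With $\bar b=bm^{0.152}$, the game for one patch is
$$\min_{\mathbf W}\max_{V}\ \mathsf{gap}(D^{(1)})-\sum_p\|V_p\|^2,\qquad D^{(1)}(Y)=\sum_p\mathbb 1_{s_p>\bar b}\,\langle Y,V_p\rangle .$$
On a finite batch the indicators have derivative zero. After the game, the columns of $\mathbf W$ are normalized.

## 3.2 Learn the First Hidden Layer

Number the first-layer neurons by $i\in[n]$, where $n=d_1m_1$. Write
$$S_i=\sigma(\alpha_ig_i-\beta_i),\qquad g_i=\langle v_i,z\rangle/\|v_i\|,\qquad t_i=\beta_i/\alpha_i .$$
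Let $Q$ be the standard Gaussian tail function. Start from orthonormal $v_i$, with $\alpha_i=\kappa$ and $Q(t_i)=\kappa^2/m$.

First, for each $i$, play
$$\min_{\alpha_i,\beta_i}\max_{u_1,u_2}\ \mathsf{gap}(D^{(4)})-u_1^2-u_2^2,\qquad D^{(4)}=o(u_1)\rho(s_i-2b)+o(u_2)\rho'(s_i-b),$$
where $o(u)=\Lambda u$ for $u\ge0$ and $o(u)=u$ otherwise.

Next, for a pair $e=\{i,i'\}$, let $x_e=\mathbb E[g_ig_{i'}]$. Let $\pi_e=m^{-2}$ if the pair lies in one patch, and $\pi_e=1$ otherwise. With $u$ in the simplex, play
$$\min_{v_1,\dots,v_n}\max_u\ \mathsf{gap}(D^{(5)})-\sum_{e,\pm}u_{e,\pm}\log u_{e,\pm}+R,$$
$$D^{(5)}=\sum_e\frac{u_{e,+}-u_{e,-}}{b\pi_e}\,\rho(s_i-b)\rho(s_{i'}-b),\qquad R=\sum_e\exp\big(-\Lambda(x_e+1-2\tau)\big).$$
Here $\tau>0$ is a small constant. Ascent steps are projected onto the part of the simplex where all coordinates are at least a tiny inverse polynomial.

## 3.3 Learn Higher Hidden Layers

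Fix a patch of layer $\ell>1$. Initialize its biases to zero, and its weights to the rectangular identity on one parent patch and zero on the others.

Let $\theta^G$ collect the weights and bias of channel $r$. The discriminator has a vector $\theta^D$ with the same initial value. Given a sample, form $x$ by applying the activation of layer $\ell-1$ to all readings of the parent patches, and appending $-1$. With the generator as the inner player, play
$$\min_{\theta^D}\max_{\theta^G}\ \mathsf{gap}(D^{(2)})+\lambda_D\|\theta^D\|^2-\lambda_G\|\theta^G\|^2,\qquad D^{(2)}=\mathsf{abs}_b\big(s_r-\sigma(\langle\theta^D,x\rangle)\big),$$
where $\mathsf{abs}_b(y)=\rho(y-b)+\rho(-y-b)$. During this game the other channels have their initial values. Once all channels are trained, each learned bias is increased by $7b$.

## 3.4 Final Algorithm

**Warm start.** For one patch, set $b_0=\kappa^{-4}$ and $\mathcal W=\varnothing$. Repeat the following until $|\mathcal W|=m$, with $\widehat{\mathbb E}$ the mean over a fresh batch of real patches $X$.

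1. Let $x$ be the sum of two real patches. Form $\mathbf H=\widehat{\mathbb E}[\langle x,X\rangle\widetilde X\widetilde X^\top]$, where $\widetilde X=\prod_{w\in\mathcal W}(\mathbf I-\mathbb 1_{\langle w,X\rangle\ge b_0}ww^\top)X$.
2. Let $v$ be the top unit eigenvector of $\mathbf H$, with the sign that makes $\langle v,X\rangle\ge b_0$ more frequent.
3. If the eigengap exceeds $\kappa^{-8}/m$ and $\langle v,w\rangle\le1/2$ for all $w\in\mathcal W$, add the normalization of $\widehat{\mathbb E}[\mathbb 1_{\langle v,X\rangle\ge b_0}X]$ to $\mathcal W$.

**Main loop.** For $\ell=1,\dots,L$, warm-start every $\mathbf W_{\ell,j}$ and set $b=m_\ell^{-0.3}$. Then run $O(\log(d/\varepsilon)/\log d)$ stages. Each stage multiplies $b$ by $m_\ell^{-0.02}$, trains the hidden layer (Section 3.2 or 3.3), and trains the output layer (Section 3.1).

*Remark* 3.1. This is Algorithm 4 of [1], without its cosmetic final bias shift, and with three corrections:

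- The eigengap test is $1/(\mathsf{poly}(k)m)$, as in the proof of their Lemma D.1, and we specify the sign of $v$.
- The cross-patch weights of $D^{(5)}$ contain the factor $1/b$ that their Lemma F.10 requires.
- The barrier $R$ keeps correlations away from $-1$ only, because the assumptions allow a true correlation of $1-1/d$.

We also set three details differently. The weight decay $\|V_p\|^{1+c}$ has $c=1$, where [1] suggests $c=0.001$. In Section 3.3, weight decay covers the biases, and each channel is trained against the initial values of the other channels. We make no claim for other settings of these details.

# 4 Main Theorem and High-Level Proof Plan

Fix a layer and a stage. Then $b\le m^{-0.32}$ is an inverse polynomial. Put $\delta=bm^{-0.02}$, and assume $\zeta\le b/m^2$. Call $\mathbf W$ *$\delta$-accurate* if its columns are unit vectors with $\|w_p-w^\star_p\|\le\delta$. In that case
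$$|\langle w_p,w_q\rangle|\le2\delta\quad(p\ne q),\qquad\langle w_p,X^\star\rangle=S^\star_p\pm\widetilde O(\delta)\quad\text{w.h.p.}\tag{4.1}$$

The output layer needs only the following property of the hidden layer.

**Definition 4.1.** A hidden vector $S\in\mathbb R^m$ is *faithful* if the following holds for every channel $p$. Let $\Gamma$ be any event with $\mathbb 1_{S_p>3\bar b}\le\mathbb 1_\Gamma\le\mathbb 1_{S_p>\bar b/3}$ whenever $\|S\|_1\le m^{0.01}$. Then
$$|\mathbb E[\mathbb 1_\Gamma S_p]-\mu_{pp}|\lesssim\bar b/m,\qquad|\mathbb E[\mathbb 1_\Gamma S_q]-\mu_{pq}|\lesssim\bar b/m^2\quad(q\ne p).$$

Given $\mathbf U$, say that layer $\ell$ is *learned to accuracy $\varepsilon_\ell$* if all weights and biases up to that layer are at most $\mathsf{poly}(d)$, its output matrices are $\varepsilon_\ell$-accurate, $\zeta_\ell\le\varepsilon_\ell$, and
$$\Pr_z\big[\|S_\ell(z)-S^\star_\ell(\mathbf Uz)\|_\infty>\varepsilon_\ell\big]\le\varepsilon_\ell .$$

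The next four lemmas hold w.h.p. over the training.

**Lemma C.1** (warm start)**.** *The warm start ends within $m^4$ rounds. After relabeling the channels of the target, its output is $\widetilde O(m^{-1/2})$-accurate.*

**Lemma D.1** (output layer)**.** *If $\mathbf W$ is $\delta$-accurate and $S$ is faithful, then Section 3.1 returns a $\delta m^{-0.02}$-accurate matrix.*

**Lemma E.1** (first hidden layer)**.** *If every $\mathbf W_{1,j}$ is $\delta$-accurate, then after Section 3.2 every $S_{1,j}$ is faithful and $|\alpha_i|,|\beta_i|\lesssim1$. Moreover, for some $\mathbf U$ with $\mathbf U\mathbf U^\top=\mathbf I$, w.h.p. $\|S_1(z)-S^\star_1(\mathbf Uz)\|_\infty\le\mathsf{poly}(d)\sqrt b$.*

**Lemma F.1** (higher layers)**.** *Let $\gamma$, $\zeta_\ell$, $\varepsilon_{\ell-1}$ be sufficiently small inverse polynomials, chosen in this order. Suppose layer $\ell-1$ is learned to accuracy $\varepsilon_{\ell-1}$ and $\mathbf W_{\ell,j}$ is $\delta$-accurate. After Section 3.3, the parameters are at most $\mathsf{poly}(d)$, $S=S_{\ell,j}$ is faithful, and with probability at least $1-\gamma$ over $z$,*
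$$|S_q(z)-S^\star_q(\mathbf Uz)|\le20b\,\mathbb 1_{S^\star_q(\mathbf Uz)>0}+\gamma\qquad\text{for all }q.\tag{4.2}$$

*Proof of Theorem 2.2.* Choose the parameters from the top layer down, starting with a small inverse polynomial $\varepsilon_L$. Given $\varepsilon_\ell$, use enough stages that the last $b$ is at most $\varepsilon_\ell^2/\mathsf{poly}(d)$. Take $\gamma\le\varepsilon_\ell/(2d_\ell)$, then $\zeta_\ell\le\varepsilon_\ell$, then $\varepsilon_{\ell-1}\le\varepsilon_\ell$, each small enough for all stages. Since $L=O(1)$, all of these are inverse polynomials.

Now follow the algorithm from the bottom up. Lemma C.1 gives the accuracy $\delta=m^{-0.34}$ needed by the first stage. In each stage, Lemma E.1 or F.1 makes the hidden layer faithful, and Lemma D.1 gives the accuracy needed by the next stage. Hence every layer $\ell$ is learned to accuracy $\varepsilon_\ell$, with $\mathbf U$ taken from the last stage of layer 1.

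It follows that $\|G^\star(\mathbf Uz)-G(z)\|\le\mathsf{poly}(d)\varepsilon_L$ except with probability $2L\varepsilon_L$. Both networks have fourth moments at most $\mathsf{poly}(d)$. So $\mathbb E\|G^\star(\mathbf Uz)-G(z)\|^2\le\mathsf{poly}(d)\sqrt{\varepsilon_L}$, and a small enough $\varepsilon_L$ gives both conclusions. ∎

# 5 Discussion

The alternation converges because of a square-root saving. Errors of size $\bar b/m^2$ in $m$ orthogonal directions have total length $\bar b/m^{1.5}$, against a signal of size $1/m$. This gain of $m^{0.5}$ pays for the conditioning of $\mu$ and for the gap between $\delta$ and $\bar b$.

The questions raised in [1] about a single discriminator, equal learning rates and agnostic learning are not addressed here. Growing depth also remains out of reach, since $\varepsilon_{\ell-1}$ must be polynomially smaller than $\varepsilon_\ell$.

# Appendix I: A Missing Detail

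## A The Failure Probability over $z$

This section justifies Remark 2.3 and is not used in the proof of the theorem.

**Proposition A.1.** *Let $\varepsilon=1/d$ and fix a constant $B$. There are two targets satisfying the assumptions of [1], with constants independent of $B$, with the following property. On one of them, any given algorithm using $d^B$ samples fails, with probability at least $1/2-o(1)$, to make $\Pr_z[\|G^\star(\mathbf Uz)-G(z)\|>\varepsilon]$ negligible for some $\mathbf U$.*

*Proof.* Take $L=2$, $m=d$, identity output matrices, and $t$ with $Q(t)=1/m$. Fix a small constant $a\le0.1$. Independently for each channel, draw independent standard Gaussians $g_1,g_2,h$, and put
$$g_3=\sqrt{(1-a^2)/2}\,(g_1+g_2)+ah .$$
Three first-layer patches carry $S_k=(g_k-t)_+$. In target $\iota\in\{0,1\}$, every second-layer patch carries $Y=(S_1-\iota S_2-2S_3)_+$. Pad the first layer with independent patches.

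The assumptions hold with $\kappa$ a fixed power of $\log d$:

- Channels within a patch are independent, and first-layer correlations lie in $[0,0.71]$.
- The event $g_1\in[t+1/t,t+2/t]$, $g_2<0$, $h<0$ shows that $\mathbb EY\gtrsim1/m$.
- A direction $u$ of length $O(1/a)$ moves $g_1$ at unit speed and fixes $g_2,g_3$. So the density of $Y$ at $y>0$ is $\mathbb E[\langle u,z\rangle\mathbb 1_{Y>y}]\lesssim1/m$.
- By independence, $\mu$ is the mean activation times $(1-p)\mathbf I+p\mathbf 1\mathbf 1^\top$, where $p\le1/m$.

If $g_1,g_2>t$ and $ah\ge-0.4t$, then $S_3\ge0.7S_1$, so $Y=0$ in both targets. Their total variation distance is therefore at most $m^{1-0.15/a^2}$. For small $a$, $d^B$ samples cannot tell them apart.

Now consider the 3-Lipschitz function $\Phi=Y-(S_1-S_2-2S_3)_+$ of one channel. It vanishes under target 1. Under target 0 it is at least 2 when $g_1\in[t+2,t+3]$, $g_2\in[t+3,t+4]$ and $ah<-t$, an event of probability $m^{-O(1/a^2)}$. So $\Pr[\Phi(G(z))>1]$ must be negligible for success on target 1, and non-negligible for success on target 0. ∎

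# Appendix II: Complete Proofs

## B From SGDA to Gradient Descent

In the games for $D^{(1)}$, $D^{(4)}$ and $D^{(5)}$, we may compute the generator's gradient from population means and the exact best response. W.h.p. the error is below any prescribed inverse polynomial $\nu$, for the following reasons.

Each batch is fresh, so its means concentrate by truncation and Hoeffding's inequality. The best response is a Lipschitz function of these means. The inner problem for $D^{(1)}$ is a concave quadratic. For $D^{(5)}$ it is strongly concave and smooth on the truncated simplex, and strong concavity shows that a small truncation barely moves the maximizer. For $D^{(4)}$, ascent on $a\,o(u)-u^2$ is $u\leftarrow(1-2\eta)u+\eta a\,o'(u)$. Unless $a$ and $u$ are both tiny, $u$ takes the sign of $a$ after logarithmic time and then ascends a concave quadratic.

For $D^{(4)}$ and $D^{(5)}$, let $F$ be the population objective maximized over the discriminator. The generator then performs
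$$\theta_{t+1}=\theta_t-\eta\big(\nabla F(\theta_t)+\xi_t+e_t\big),\qquad\xi_t\sim\mathcal N(0,\sigma_\xi^2\mathbf I),\quad\|e_t\|\le\nu .$$
Given a target value $f$, call $\theta_t$ *admissible* if $F(\theta_{t'})\le F(\theta_0)+f$ for all $t'\le t$.

**Lemma B.1.** *Let $F\ge0$, and let $P\ge d/\varepsilon$ be a polynomial bounding the dimension, $F(\theta_0)$, $f$ and $1/f$. Suppose that within distance $1/P$ of each admissible iterate, $\nabla F$ is bounded by $P$ and is $P$-Lipschitz. Suppose also that each admissible iterate with $F>f$ satisfies one of the following:*

*(a) $\|\nabla F\|\ge1/P$;*

*(b) $\lambda_{\min}(\nabla^2F)\le-1/P$, and $\nabla^2F$ is $P$-Lipschitz within distance $1/P$.*

*Take $\eta T=P^{12}$, and let $\eta,\sigma_\xi,\nu$ be sufficiently small inverse polynomials, chosen in this order. Then w.h.p. all iterates are admissible and $F(\theta_T)\le2f$.*

*Proof.* W.h.p. $\|\xi_t+e_t\|\le s:=2P\sigma_\xi$ for all $t$. Smoothness gives
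$$F(\theta_{t+1})\le F(\theta_t)-\tfrac\eta2\|\nabla F(\theta_t)\|^2+\tfrac\eta2s^2.\tag{B.1}$$
So $F$ rises by at most $\eta Ts^2\le f$ over any stretch. All iterates are thus admissible, and it suffices to find one with $F\le f$. Summing (B.1) also gives $\sum_t\|\theta_{t+1}-\theta_t\|^2/\eta\le5P$.

Cut the run into $P^{10}$ epochs of $k=P^2/\eta$ steps. An epoch *moves* if it leaves the ball of radius $r=1/(3P^3)$ around its starting point. By Cauchy–Schwarz, a moving epoch contributes at least $r^2/P^2$ to the last sum. Hence at most $45P^9$ epochs move. By Azuma's inequality, it remains to show that an epoch starting with $F>f$ moves with conditional probability at least $1/2$.

In case (a), the gradient varies by at most $Pr$ in the ball. Staying inside would produce a displacement of at least $P/2$, which is absurd.

In case (b), let $\mathbf H$ be the initial Hessian, with least eigenvalue $-\lambda$ and unit eigenvector $u$. Fix all the noise except the $u$-component of the first step. Suppose two values of this component, at distance $x$, both allow the epoch to stay in the ball for some choice of the errors $e_t$.

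At each later step, the difference of the two runs is multiplied by a matrix $\mathbf I-\eta\mathbf H_t$ with $\|\mathbf H_t-\mathbf H\|\le Pr$. Each step also adds an error of at most $2\eta\nu$. A product of $k'\le k$ such matrices is within $(e^{1/3}-1)(1+\eta\lambda)^{k'}$ of $(\mathbf I-\eta\mathbf H)^{k'}$. Therefore
$$2r\ge(1+\eta\lambda)^{k-1}\big(\eta x/2-3\nu P^2\big).$$
Since $(1+\eta\lambda)^{k-1}\ge e^{P/3}$, this forces $x\le\sigma_\xi$. An interval of length $\sigma_\xi$ has probability less than $1/2$. ∎

## C Output Layer Warm Start

*Proof of Lemma C.1.* Take $N$ so large that sampling errors are below $m^{-3}$, and write $S=S^\star$. Assume inductively that the vectors in $\mathcal W$ are within $\widetilde O(m^{-1/2})$ of distinct columns, which we call *found*.

**The matrix is nearly diagonal.** Only active channels trigger a projection in $\widetilde X$, so there are at most $\kappa$ projections. Hence $\|\widetilde X-\mathbf W^\star\widetilde S\|\lesssim m^{-1/2}$, where $\widetilde S$ is $S$ with the triggered channels set to zero. We have $\widetilde S_r\le2b_0$ for found $r$, and $\widetilde S_r=S_r$ otherwise.

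Write $x=\mathbf W^\star a$, where $a\ge0$ and $\|a\|_0,\|a\|_\infty\le2\kappa$. Since $\mathbb E\langle x,X\rangle\lesssim1/m$, the matrix $\mathbf H$ is within $\widetilde O(m^{-1.5})$ of the matrix with entries $\sum_pa_p\mathbb E[S_p\widetilde S_q\widetilde S_r]$ in the basis $\mathbf W^\star$.

Remove the terms with $p=q=r$. What remains is $\widetilde O(m^{-2})$ on the diagonal and in the rows and columns meeting the support of $a$. It is $\widetilde O(m^{-2.01})$ elsewhere. Bounding its Frobenius norm gives
$$\Big\|\mathbf H-\sum_rh_rw^\star_rw^{\star\top}_r\Big\|\lesssim m^{-1.01},\qquad h_r=a_r\mathbb E\widetilde S_r^3\ge0.\tag{C.1}$$

**Accepted vectors are accurate.** If the eigengap test passes, (C.1) and the Davis–Kahan bound put $v$ within $\widetilde O(m^{-0.01})$ of some $\pm w^\star_r$. The sign rule selects $+$, and the second test ensures that $r$ is new. The event $\langle v,X\rangle\ge b_0$ then lies between $\{S_r\ge2b_0\}$ and $\{S_r>0\}$. So the vector in step 3 has coefficient at least $1/(2\kappa m)$ on $w^\star_r$, and $\widetilde O(m^{-2})$ on each other column. After normalization its error is $\widetilde O(m^{-1/2})$.

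**Acceptance is frequent.** Let $\mathcal R$ be the set of channels not yet found, and let $c_r=\mathbb ES_r^3$. Item 1 of Assumption 2.1 gives $c_r\ge\kappa^{-5}/m$ (by Hölder's inequality) and $\Pr[S_r\ge\kappa^{-2}/2]\gtrsim1/m$. By sparsity,
$$\Pr\Big[\max_{r\in\mathcal R}c_rS_r\ge\kappa^{-7}/(2m)\Big]\gtrsim|\mathcal R|/m .$$
So some fixed $r\in\mathcal R$ attains such a maximum with probability $\gtrsim1/m$. It does so in both samples forming $x$ with probability $\gtrsim m^{-2}$. The probability that both samples are active at $r$ and at a common second channel is only $\widetilde O(m^{-3})$.

Outside this last event, $h_r-h_q\ge\kappa^{-7}/(2m)$ for every other $q\in\mathcal R$. The same holds for found $q$, because $h_q\le16\kappa^2b_0^3/m$. By (C.1), both tests pass. Each round thus succeeds with probability $\gtrsim m^{-2}$, and $m^4$ rounds suffice. ∎

## D Learning the Output Layer

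**Claim D.2.** *Suppose $\mathbb E\|S\|^2\le\mathsf{poly}(d)$, and (4.2) holds with probability $1-\gamma$ for a sufficiently small inverse polynomial $\gamma$. Then $S$ is faithful. In particular, $S^\star$ is faithful.*

*Proof.* By Cauchy–Schwarz, the exceptional event contributes at most $\mathsf{poly}(d)\sqrt\gamma$. Outside it we have $\|S\|_1\lesssim1$, and $\Gamma$ differs from $\{S^\star_p>0\}$ only when $0<S^\star_p\le4\bar b$. Hence
$$|\mathbb 1_\Gamma S_q-\mathbb 1_{S^\star_p>0}S^\star_q|\le\kappa\,\mathbb 1_{0<S^\star_p\le4\bar b,\ S^\star_q>0}+20b\,\mathbb 1_{S^\star_p,S^\star_q>0}+\gamma .$$
Take expectations and use items 1–3 of Assumption 2.1. ∎

*Proof of Lemma D.1.* Write $w_q=(1+u_q)w^\star_q+y_q$ with $y_q\perp w^\star_q$. We maintain the invariant
$$|u_q|\le0.1,\qquad\|y_q\|\le b .$$
Initially both quantities are at most $\delta$.

**The update.** Let $A_{pq}=m\,\mathbb E[\mathbb 1_{s_p>\bar b}S_q]$ at the current $\mathbf W$, and define $\mathbf A^\star$ in the same way from real samples. The best response has columns $V=(\mathbf W^\star\mathbf A^{\star\top}-\mathbf W\mathbf A^\top)/(2m)$. Put $\mathbf Z=\mathbf W-\mathbf W^\star$ and $h=\eta/(2m^2)$. Up to noise and gradient errors, which we take below $h\bar b/m$, one step is
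$$\mathbf Z\leftarrow\mathbf Z-h(\mathbf Z\mathbf B+\mathbf W^\star\mathbf E),\qquad\mathbf B=\mathbf A^\top\mathbf A,\quad\mathbf E=(\mathbf A-\mathbf A^\star)^\top\mathbf A.\tag{D.1}$$

Under the invariant, $s_p=(1\pm0.2)S_p\pm O(b)\|S\|_1$, and likewise for real samples. So Definition 4.1 applies to the events $\{s_p>\bar b\}$. Both $\mathbf A$ and $\mathbf A^\star$ therefore differ from $m\mu$ by $\widetilde O(\bar b)$ on the diagonal and by $\widetilde O(\bar b/m)$ off it. This perturbation has operator norm $\widetilde O(\bar b)$, and $\bar b\le m^{-0.168}$.

The matrix $m\mu$ has diagonal entries $\asymp1$, other entries $\lesssim1/m$, and least singular value at least $m^{-0.15}$. Thus, at every step and for $p\ne q$,
$$\mathbf B\succeq\tfrac14m^{-0.3}\mathbf I,\qquad B_{qq}\asymp1,\qquad|B_{pq}|\lesssim\tfrac1m,\qquad|E_{qq}|\lesssim\bar b,\qquad|E_{pq}|\lesssim\tfrac{\bar b}m .$$

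**Contraction.** The $w^\star_q$-component of column $q$ in (D.1) reads $u_q\leftarrow(1-hB_{qq})u_q\pm h\widetilde O(\bar b)$. So $|u_q|\lesssim\bar b$ throughout.

The new $y_q$ is the projection onto $(w^\star_q)^\perp$ of
$$y_q-h\sum_pB_{pq}y_p-h\sum_{p\ne q}(B_{pq}u_p+E_{pq})w^\star_p .$$
By orthonormality, the last sum has length $\widetilde O(\bar b/\sqrt m)$. Let $\bar y^2=\frac1m\sum_q\|y_q\|^2$. Taking norms, first of the whole matrix and then of one column, gives
$$\bar y^{\,\rm new}\le(1-\tfrac h4m^{-0.3})\,\bar y+h\widetilde O(\bar b/\sqrt m),\qquad\|y_q^{\rm new}\|\le(1-hB_{qq})\|y_q\|+h\widetilde O(\bar y+\bar b/\sqrt m).$$
The first recursion has fixed point $\widetilde O(\bar bm^{-0.2})=\widetilde O(bm^{-0.048})$. So $\bar y$, and then each $\|y_q\|$, stays below $\widetilde O(\delta+bm^{-0.048})\ll b$. This preserves the invariant.

Once $hT\ge m$, the initial error has decayed, and $\|y_q\|\lesssim bm^{-0.048}$. After normalization, the error of column $q$ is $O(\|y_q\|)\le bm^{-0.04}=\delta m^{-0.02}$. ∎

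## E Learning the First Hidden Layer

### E.1 Gaussian Facts

We use Price's formula [10, 11]. Let $f\in C^2$ have derivatives of polynomial growth, and let $g\sim\mathcal N(0,\Sigma+s\Delta)$, where $\Sigma$ and $\Sigma+\Delta$ are covariance matrices. Then for $s\in[0,1]$,
$$\tfrac{d}{ds}\mathbb Ef(g)=\tfrac12\mathbb E\langle\Delta,\nabla^2f(g)\rangle.\tag{E.1}$$
Singular covariances follow from nonsingular ones by continuity.

Let $\varphi$ be the standard Gaussian density, and let $\Psi(t)=\mathbb E(g-t)_+=\varphi(t)-tQ(t)$. Call $t$ *typical* if $t=(1+o(1))\sqrt{2\log m}$, that is, if $Q(t)=m^{-1+o(1)}$. For typical $t$, we have $\Psi(t)\sim Q(t)/t$, and both $\log Q$ and $\log\Psi$ have slope $\sim-t$.

Use stars for the parameters of the target. Assumption 2.1 gives $Q(t^\star_i)\asymp1/m$ and $\alpha^\star_i\gtrsim1$. Also $\alpha^\star_i\le\kappa$, because $\Pr[S^\star_i>\alpha^\star_i]=Q(t^\star_i+1)$ is not negligible. Two neurons are active together with probability at most $\exp\big(-(t^\star_i+t^\star_{i'})^2/(4+4x^\star_e)\big)$. So $x^\star_e\ge-1+4\tau$ for a constant $\tau\in(0,1/4]$, which is the $\tau$ used in $R$.

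A generated reading has the form
$$s_i=\sigma(\alpha_ig_i-\beta_i)+\chi_i,\qquad\chi_i=\sum_{q\ne i}\langle w_i,w_q\rangle\,\sigma(\alpha_qg_q-\beta_q),$$
where $q$ ranges over the patch of $i$.

**Claim E.2** (sparsity)**.** *Suppose the neurons of a patch have $\alpha_q\asymp1$, typical thresholds, and correlations at most $o(1)$. Then w.h.p. $\|S\|_1\le m^{0.01}$ and $|\chi_i|,\|\nabla_g\chi_i\|_1\le b/4$. The bounds on $\chi_i$ need no hypothesis on neuron $i$.*

*Proof.* Fix an integer $k$. A sum of $k$ of the $g_q$ has variance at most $k+o(1)$. So $k$ given neurons are all active with probability at most $m^{-k+o(1)}$. If $J$ counts the active neurons, then $\mathbb E\binom Jk\le m^{o(1)}$, and hence $\Pr[J>m^{0.005}]\le m^{-0.005k+o(1)}$. As $k$ is arbitrary, this probability is $d^{-\omega(1)}$. The bounds follow from (4.1) and $\zeta\le1/m$. ∎

For standard Gaussians $g,g'$ with correlation $x$, and typical thresholds $t,t'$, define
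$$\psi_0(x)=\Pr[g>t,\,g'>t'],\quad\psi_1(x)=\mathbb E[\mathbb 1_{g>t}(g'-t')_+],\quad\psi_2(x)=\mathbb E[(g-t)_+(g'-t')_+].$$

**Proposition E.3.** *Let $x,x'\in[-1+\tau,1]$.*

*(a) $\psi_0(x)\ge1/\mathsf{poly}(d)$, $\log\psi_0(x)$ is $\widetilde O(1)$-Lipschitz in $(t,t')$, and $\psi_2(x)\asymp\psi_0(x)$.*

*(b) $\psi_2$ is increasing, and*
$$\psi_0(x)|x-x'|+|\psi_1(x)-\psi_1(x')|\ \lesssim\ |\psi_2(x)-\psi_2(x')|\ \le\ \max\{\psi_0(x),\psi_0(x')\}\,|x-x'| .$$

*(c) If $\psi_0(x)\lesssim m^{-2}$, then $x\le o(1)$.*

*Proof.* Write $g=\langle v,z\rangle$ and $g'=\langle v',z\rangle$. The vector
$$u=(v+v')/(1+x)\tag{E.2}$$
has length $O(1)$ and moves both $g$ and $g'$ at unit speed.

(a) In the span of $v$ and $v'$, the event defining $\psi_0$ contains a unit ball at distance $O(\sqrt{\log m})$ from the origin. This gives the lower bound. Shifting both thresholds equally amounts to translating $z$ along $u$, so
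$$-(\partial_t+\partial_{t'})\psi_0=\mathbb E[\langle u,z\rangle\mathbb 1_{g>t,\,g'>t'}]\lesssim\psi_0 .$$
Unequal shifts are squeezed between equal ones. Raising both thresholds by a small $s\asymp1$ therefore keeps half of $\psi_0$, so $\psi_2\ge s^2\psi_0/2$. Conversely $\psi_2\lesssim\psi_0$, since w.h.p. $g,g'\lesssim1$.

(b) Apply (E.1) to smoothed integrands and pass to the limit. This shows that $\psi_0$ is nondecreasing and that $\psi_2(x)-\psi_2(x')=\int_{x'}^x\psi_0$, which gives the upper bound. Differentiating this identity in $t$ and using (a) bounds the difference of $\psi_1=-\partial_t\psi_2$.

Finally, changing $x$ by at most $s^2$ rotates $v'$ by $O(s)$, and so moves $g'$ by $\widetilde O(s)$ w.h.p. By (a), for a small $s\asymp1$ we have $\psi_0\ge\psi_0(x)/2$ within distance $s^2$ of $x$. Integrate over that part of the interval.

(c) For $x\ge0$, write $g'=xg+\sqrt{1-x^2}\,g''$ and let $\bar t=\max\{t,t'\}$. Then
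$$\psi_0(x)\ge Q(\bar t)\,Q\Big(\bar t\sqrt{\tfrac{1-x}{1+x}}\Big)=m^{-2/(1+x)-o(1)}.\qquad∎$$

### E.2 Objective $D^{(4)}$

**Lemma E.4.** *After the games for $D^{(4)}$, $|\alpha_i-\alpha^\star_i|\lesssim b$ and $|t_i-t^\star_i|\lesssim b$ for all $i$.*

*Proof.* Treat the neurons in order and drop the index $i$. Every other neuron is either untouched or already trained, so Claim E.2 applies. The $v_q$ are still orthonormal, so $\chi$ is independent of $g$.

Since $\rho$ is an average of shifted ReLUs, the two generated moments are
$$M_1=\mathbb E\,\alpha\Psi(t_1),\qquad M_2=\mathbb E\,Q(t_2),\qquad t_k=(\beta+c_k)/\alpha,$$
up to negligible errors in values and gradients. Here $c_1,c_2$ are independent random shifts with $0\le c_2\le c_1\le3b$, and their laws do not depend on $(\alpha,\beta)$. By (4.1), the real moments are
$$M_1^\star=(1\pm\widetilde O(b))\,\alpha^\star\Psi(t^\star),\qquad M^\star_2=(1\pm\widetilde O(b))\,Q(t^\star).$$
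The generator minimizes
$$F=\tfrac14\sum_{k=1,2}\big[\Lambda^2(M_k^\star-M_k)_+^2+(M_k-M^\star_k)_+^2\big].$$

Take $f=(b/m)^2$. Initially $M_k\ge M^\star_k$, so $F(\theta_0)\lesssim m^{-2}$ independently of $\Lambda$. For large $\Lambda$, admissible iterates thus have $M_k^\star/2\le M_k\lesssim1/m$.

They also have $\alpha\asymp1$ and typical $t$, by induction. Indeed, one small step preserves $\alpha\gtrsim1$, so $t_k=t\pm\widetilde O(b)$. Then $M_2\asymp1/m$ gives $Q(t)\asymp1/m$. Next, $M_1\asymp1/m$ restores $\alpha\asymp1$, with constants that do not depend on the step.

Because $t_2\le t_1$, the Jacobian satisfies
$$-\det\frac{\partial(M_1,M_2)}{\partial(\alpha,\beta)}=\frac1\alpha\,\mathbb E\big[\varphi(t_2)\big(\varphi(t_1)-t_2Q(t_1)\big)\big]\ge\frac1\alpha\,\mathbb E[\varphi(t_2)\Psi(t_1)]\gtrsim m^{-2}.$$
Its entries are $\widetilde O(1)$, so $\|\nabla F\|\gtrsim m^{-2}\sqrt F$. Lemma B.1(a) now gives $|M_k-M^\star_k|\lesssim b/m$ at the end. The bound for $k=2$ gives $|t-t^\star|\lesssim b$, and then the bound for $k=1$ gives $|\alpha-\alpha^\star|\lesssim b$. ∎

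### E.3 Objective $D^{(5)}$

For a pair $e=\{i,i'\}$, the functions $\psi_k$ are taken with thresholds $t^\star_i,t^\star_{i'}$. Abbreviate $\rho_i=\rho(s_i-b)$, and similarly for derivatives. Let $M_e$ and $M_e^\star$ be the generated and real means of $\rho_i\rho_{i'}$. The generator minimizes
$$F=H+R,\qquad H=\log\sum_e\big(\exp(a_e)+\exp(-a_e)\big),\qquad a_e=\frac{M_e-M^\star_e}{b\pi_e}.$$

**Lemma E.5.** *After the game for $D^{(5)}$, every pair satisfies*
$$x_e\ge-1+\tau,\qquad\psi_0(x_e)\lesssim\pi_e,\tag{E.3}$$
*and $|\psi_2(x_e)-\psi_2(x^\star_e)|\lesssim b\pi_e$.*

*Proof.* We apply Lemma B.1(b), with $f$ a large power of $\kappa$.

**Step 1: invariants.** Suppose Claim E.2 applies and $x_e\ge-1+\tau$. By Lemma E.4, w.h.p. $\rho_i$ is within $\widetilde O(b)$ of $\alpha^\star_i(g_i-t^\star_i)_+$, and both vanish unless $g_i>t^\star_i-\widetilde O(b)$. Proposition E.3(a) then gives
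$$M_e=(1\pm\widetilde O(b))\,\alpha^\star_i\alpha^\star_{i'}\psi_2(x_e)\asymp\psi_0(x_e).\tag{E.4}$$
By (4.1), the same holds for $M^\star_e$ and $x^\star_e$. Moreover $\psi_0(x^\star_e)\lesssim\pi_e$ by assumption.

Initially the neurons are independent, so $F(\theta_0)\lesssim1/b$. Since $f\le1/b$, admissible iterates have $F\lesssim1/b$. The term $R$ then forces $x_e\ge-1+\tau$, and the term $H$ forces $M_e\lesssim\pi_e$.

Now (E.3) follows by induction. If it held one step earlier, Proposition E.3(c) shows that correlations within a patch are still at most $o(1)$. So (E.4) holds, and it restores (E.3) with fixed constants. In particular,
$$a_e=\alpha^\star_i\alpha^\star_{i'}\frac{\psi_2(x_e)-\psi_2(x^\star_e)}{b\pi_e}\pm\widetilde O(1).\tag{E.5}$$

The gradient in $v_i$ is orthogonal to $v_i$. For small $\eta$, $\sigma_\xi$ and $\nu$, the norms $\|v_i\|$ therefore stay in $[1/2,2]$. The smoothness hypotheses of Lemma B.1 then follow from the smoothness of $\rho$ and $\sigma$.

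**Step 2: the derivative of one moment.** Let $\Sigma$ and $\Sigma^\star$ be the two correlation matrices, and let $\Delta=\Sigma^\star-\Sigma$. A dot denotes the derivative along $\Sigma+s\Delta$ at $s=0$. The Hessian of $s_i$ in $g$ is diagonal, while $\Delta$ has zero diagonal. So (E.1) gives exactly
$$\dot M_e=\mathbb E\Big[\rho_i'\rho_{i'}'\,\nabla s_i^\top\Delta\nabla s_{i'}+\tfrac12\rho''_i\rho_{i'}\,\nabla s_i^\top\Delta\nabla s_i+\tfrac12\rho_i\rho''_{i'}\,\nabla s_{i'}^\top\Delta\nabla s_{i'}\Big].$$

By Claim E.2, $s_i\ge b$ puts neuron $i$ in the linear range of $\sigma$. There, $\nabla s_i$ is within $b$ in $\ell_1$-norm of $\alpha_i$ times the $i$-th basis vector. So wherever the integrand is nonzero, the first quadratic form is $\alpha_i\alpha_{i'}\Delta_e\pm\widetilde O(b)$, and the other two are $\widetilde O(b)$.

Proposition E.3(a) gives $\mathbb E[\rho_i'\rho'_{i'}]\asymp\psi_0(x_e)$. For the terms with $\rho''$, integrate by parts along the vector $u$ of (E.2):
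$$\mathbb E\big[\rho''_i\rho_{i'}\,\partial_us_i+\rho'_i\rho'_{i'}\,\partial_us_{i'}\big]=\mathbb E\big[\langle u,z\rangle\rho'_i\rho_{i'}\big]\lesssim\psi_0(x_e).$$
Where $s_i\ge b$ we have $\partial_us_i=\alpha_i\pm O(b)\gtrsim1$, and likewise for $i'$. Hence $\mathbb E[\rho''_i\rho_{i'}]\lesssim\psi_0(x_e)$. Altogether, for some $c_e\asymp1$,
$$\dot a_e=\frac{c_e\psi_0(x_e)}{b\pi_e}\big(\Delta_e\pm\widetilde O(b)\big).\tag{E.6}$$

**Step 3: the derivative of $F$.** Compare (E.5) with (E.6), using Proposition E.3(b) and (E.3). The lower bound there gives $|\dot a_e|\lesssim|a_e|+1$. The upper bound gives a number $K\lesssim1$ with the following property. If $|a_e|\ge K$, then $\Delta_e$ has the sign opposite to $a_e$ and exceeds the error term in (E.6) by at least $b$. In that case $|a_e|$ decreases at rate at least $1/\mathsf{poly}(d)$.

In $R$, the terms with $x_e>-1+3\tau$ are negligible, and the others have $\Delta_e\ge\tau$. So $\dot R\le-R$, up to a negligible error.

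Suppose $F>f$. There are two cases.

- If $H\ge K+\Lambda$, the exponents $\pm a_e$ below $K$ carry negligible softmax weight. All other exponents decrease, so $\dot H\le-1/\mathsf{poly}(d)$.
- Otherwise every $|a_e|\lesssim1$, so $\dot H\lesssim1$, while $R\ge f-K-\Lambda$. For large $f$ this gives $\dot F\le-1$.

In both cases $\dot F\le-1/\mathsf{poly}(d)$.

**Step 4: negative curvature.** Since $m_0'\ge2n$, there are vectors $v_i'$, orthogonal to all of $v_1,\dots,v_n$, with $\|v'_i\|=\|v_i\|$ and correlation matrix $\Sigma^\star$. The vectors $v_i+sv'_i$ have correlation matrix $\Sigma+\frac{s^2}{1+s^2}\Delta$. The second derivative of $F$ in this direction is therefore $2\dot F$, which verifies condition (b).

Lemma B.1 gives $|a_e|\le2f\lesssim1$ at the end, and (E.5) finishes the proof. ∎

### E.4 Proof of Lemma E.1

Let $e=\{p,q\}$ lie in one patch, and let $\Gamma$ be as in Definition 4.1. By Claim E.2 and Lemma E.4, w.h.p. $\Gamma$ is squeezed between the events $\{g_p>t^\star_p\pm\widetilde O(\bar b)\}$. Up to $\widetilde O(\zeta)$, the value $S_q$ is squeezed between $\alpha^\star_q(g_q-t^\star_q\pm\widetilde O(b))_+$. Proposition E.3(a) and (E.3) give
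$$\mathbb E[\mathbb 1_\Gamma S_q]=\alpha^\star_q\psi_1(x_e)\pm\widetilde O(\bar b/m^2).$$
On the other hand, $\mu_{pq}=\alpha^\star_q\psi_1(x^\star_e)$. Lemma E.5 and Proposition E.3(b) give $|\psi_1(x_e)-\psi_1(x^\star_e)|\lesssim b/m^2$. For $q=p$, the same squeeze applies with $x=x^\star=1$ and $\psi_0\lesssim1/m$. So $S$ is faithful.

Proposition E.3 and Lemma E.5 also give $\|\Sigma-\Sigma^\star\|\le\mathsf{poly}(d)\,b$. Pad the rows of the target with zeros to length $m_0'$. By polar decomposition, the two matrices of unit rows are $\Sigma^{1/2}\mathbf O$ and $(\Sigma^\star)^{1/2}\mathbf O^\star$, where $\mathbf O$ and $\mathbf O^\star$ have orthonormal rows. Choose an orthogonal matrix $\mathbf U'$ with $\mathbf O^\star\mathbf U'=\mathbf O$, and let $\mathbf U$ consist of its first $m_0$ rows. The standard inequality $\|\Sigma^{1/2}-(\Sigma^\star)^{1/2}\|\le\|\Sigma-\Sigma^\star\|^{1/2}$, together with Lemma E.4, gives the last assertion. ∎

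## F Learning Other Hidden Layers

### F.1 Fitting One Neuron

**Claim F.2.** *Let $1\le r_0\le\mathsf{poly}(d)$, let $\lambda$ be an inverse polynomial, and let $(x,y)$ have second moments at most $\mathsf{poly}(d)$. Put*
$$\mathcal L(\theta)=\mathbb E\,\mathsf{abs}_b\big(\sigma(\langle\theta,x\rangle)-y\big).$$
*Suppose $\|\theta^\circ\|\le r_0$, and $|\sigma(\langle\theta^\circ,x\rangle)-y|\le b$ except with probability $p$. Run gradient descent on $\mathcal L+\lambda\|\theta\|^2$ for time $\eta T=2/\lambda$, starting within $4r_0$ of $\theta^\circ$. Let $\eta$, $p$ and the gradient errors be sufficiently small inverse polynomials.*

*Then all iterates stay within $4r_0$ of $\theta^\circ$. Those in the second half are within $2r_0$ of $\theta^\circ$ and have $\mathcal L=O(\lambda r_0^2/\zeta)$.*

*Proof.* Consider a non-exceptional sample, and let $a=\langle\theta,x\rangle$ and $a^\circ=\langle\theta^\circ,x\rangle$. The loss at $a^\circ$ is zero, so convexity gives
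$$\mathsf{abs}_b'(\sigma(a)-y)\,\big(\sigma(a)-\sigma(a^\circ)\big)\ge\mathsf{abs}_b(\sigma(a)-y)\ge0 .$$
The ratio of $\sigma'(a)(a-a^\circ)$ to $\sigma(a)-\sigma(a^\circ)$ is at least $\zeta/2$. Taking expectations, for $\|\theta-\theta^\circ\|\le4r_0$ we get
$$\langle\nabla\mathcal L(\theta),\theta-\theta^\circ\rangle\ge\tfrac\zeta2\mathcal L(\theta)-\mathsf{poly}(d)\sqrt p .$$

Let $D_t=\|\theta_t-\theta^\circ\|^2$. We have $2\langle\theta_t,\theta_t-\theta^\circ\rangle\ge D_t-r_0^2$. Absorbing all small terms into $\eta\lambda r_0^2$,
$$D_{t+1}\le(1-2\eta\lambda)D_t-\eta\zeta\mathcal L(\theta_t)+3\eta\lambda r_0^2 .$$
Both distance bounds follow. Summing over the first half gives an iterate with $\mathcal L\le19\lambda r_0^2/\zeta$. By (B.1), the regularized objective rises by at most $\lambda$ afterwards. ∎

### F.2 Proof of Lemma F.1

Fix a channel $r$. Let $\theta^\star$ be its true parameter vector, and let $r_0=\mathsf{poly}(d)$ bound its norm. Couple the real sample $G^\star(\mathbf Uz)$ with the generated sample $G(z)$.

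Let $x^\star$ and $x'$ be the vectors $x$ of Section 3.3 for these two samples. Let $x^G$ be the generator's actual input to the channel, with $-1$ appended. Except with probability $2\varepsilon_{\ell-1}$, all three are within $\mathsf{poly}(d)\varepsilon_{\ell-1}$ of the true input. Call this the *good event*.

The real and generated readings are
$$s^\star_r=S^\star_r\pm\widetilde O(\delta),\qquad s_r=\sigma(\langle\theta^G,x^G\rangle)+\chi .$$
The term $\chi$ comes from the other channels, which copy a sparse parent patch. It does not depend on $\theta^G$, and by (4.1) it satisfies $|\chi|\lesssim\delta$ on the good event. Note that $\widetilde O(\delta)\le b/4$.

**The generator.** Suppose $\|\theta^D\|\le5r_0$. On each batch, the generator faces the problem of Claim F.2 for the empirical distribution, with
$$x=x^G,\qquad y=\sigma(\langle\theta^D,x'\rangle)-\chi,\qquad\theta^\circ=\theta^D,$$
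and with $5r_0$ in place of $r_0$. W.h.p. at most a $3\varepsilon_{\ell-1}$ fraction of the batch is exceptional. Each inner loop ends with $\|\theta^G\|\le15r_0$, which is a valid start for the next one. It also ends with batch loss $O(\lambda_Gr_0^2/\zeta)$.

As a function of $\theta^D$, this batch loss is nonnegative and has a Lipschitz gradient with some polynomial constant $P$. Its squared gradient is thus at most $2P$ times its value. A small $\lambda_G$ makes this gradient as small as we wish.

**The discriminator.** Up to small gradient errors, the discriminator therefore faces the problem of Claim F.2 with $x=x^\star$, $y=s^\star_r$ and $\theta^\circ=\theta^\star$. This maintains $\|\theta^D\|\le5r_0$ from round to round. In the last round its loss is $O(\lambda_Dr_0^2/\zeta)$. We choose $\lambda_D$ after $\zeta$, then $\lambda_G$, and finally $\varepsilon_{\ell-1}$ and $N$.

**Putting the two together.** The generator's parameters lie in a ball of radius $\mathsf{poly}(d)$. A union bound over a net of this ball transfers its last batch loss to the population. So both population losses can be made much smaller than $\gamma b/m$.

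Since $\mathsf{abs}_b(y)\ge b/2$ for $|y|\ge2b$, Markov's inequality gives
$$|s_r-\sigma(\langle\theta^D,x'\rangle)|\le2b,\qquad|s^\star_r-\sigma(\langle\theta^D,x^\star\rangle)|\le2b,$$
except with probability $\gamma/(2m)$. On the good event these imply $|\sigma(\langle\theta^G,x^G\rangle)-S^\star_r|\le5b$.

Raising the bias by $7b$ changes the output by at most $14b$. If $S^\star_r=0$, the new pre-activation is negative, so $|S_r|\le\zeta\,\mathsf{poly}(d)\le\gamma$. A union bound over the channels gives (4.2), and Claim D.2 shows that $S$ is faithful. ∎
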